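# Sharp Limits for Sign-Constrained Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far sign conditions on the data can guarantee that the constrained interpolation problems of Micchelli, Smith, Swetits, and Ward have a solution. On any $n>k\ge2$ points, data with positive $k$-th divided differences can force $(1-1/\lceil k/2\rceil)(n-k)+O(1)$ sign changes on the $k$-th derivative of every interpolant, and they never force more. For a sequence on the integers, nonnegative differences of all orders up to $2^{k-1}$ do not guarantee an interpolant with a nonnegative $k$-th derivative. For all sufficiently large $k$, one more order suffices on every finite interval.

## 1. Introduction

Let $n>k\ge 2$, and let values be prescribed at points $0\le t_1<\dots<t_n\le1$. Put $N=n-k$. For $1\le j\le N$, let $d_j$ be the divided difference of the data at $t_j,\dots,t_{j+k}$, and let $M_j$ be the B-spline representing this functional. A function $f$ in the Sobolev space $L_p^k[0,1]$ interpolates the data, after addition of a polynomial of degree less than $k$, exactly when

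$$\int f^{(k)}M_j=d_j,\qquad j=1,\dots,N.\tag{1.1}$$

Micchelli, Smith, Swetits, and Ward [8] minimize $\|f^{(k)}\|_p$, $1<p<\infty$, over the interpolants with $f^{(k)}\ge0$ on a set $\Omega_1$ and $f^{(k)}\le0$ on a set $\Omega_2$. Their aim is to suppress sign changes of $f^{(k)}$ that are absent from the data. When $\Omega_1=[0,1]$ and all $d_j>0$, their Theorem 3.1 reduces the problem to the equations

$$\int\Big(\sum_{j=1}^N\alpha_jM_j\Big)_+^{q-1}M_i=d_i,\qquad i=1,\dots,N,\quad \frac1p+\frac1q=1.\tag{1.2}$$

That theorem, like their Theorem 4.2 for general $\Omega_1,\Omega_2$, assumes that some interpolant satisfies the constraints. For $k=2$, positivity of the $d_j$ makes (1.2) solvable. We ask how far sign conditions on the data can replace this assumption for general $k$.

In Section 2 only the signs of the $d_j$ are given. Let $\nu(\mathbf d)$ be the least number of sign changes of $f^{(k)}$ among all interpolants. Thus $\nu(\mathbf d)+1$ is the least number of intervals in a partition $[0,1]=\Omega_1\cup\Omega_2$ for which the problem of [8] is feasible. For every choice of points we prove

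$$\max_{\mathbf d>0}\ \nu(\mathbf d)=\Big(1-\frac1{\lceil k/2\rceil}\Big)N+O(1).\tag{1.3}$$

In fact we determine the maximum to within one, also when the $d_j$ are nonzero and have any prescribed number of sign changes. The $k$-th derivative of the unconstrained best interpolant has at most $N-1$ sign changes. In the worst case, therefore, constraints improve on this bound only by the fraction $1/\lceil k/2\rceil$, asymptotically.

In Section 3 the points are equally spaced, and the signs of higher differences are given too. Let $K(k)$ be the least $K\ge k$ with the following property: if $y:\mathbb Z\to\mathbb R$ satisfies $\Delta^jy\ge0$ for $k\le j\le K$, then on each finite interval $y$ has an interpolant whose $k$-th derivative is bounded and nonnegative. We prove

$$\begin{cases}K(k)\ge 2^{k-1}+1&\text{for all }k\ge2,\\ K(k)=2^{k-1}+1&\text{for }k=2,3\text{ and all sufficiently large }k.\end{cases}\tag{1.4}$$

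We have not proved equality for the finitely many remaining $k$. Section 4 applies (1.4) to multiply monotone sequences and discusses the hypotheses. All interpolants that we construct have bounded $k$-th derivative, and all negative results hold in $L_1^k$, so the value of $p$ plays no role.

We turn to earlier work. That positive divided differences need not admit a $k$-convex extension goes back to Popoviciu [10]. Kopotun and Shadrin [7] gave a dual criterion for extendability and a counterexample; see also Pinkus and Wulbert [9] and Rote's example in [4]. Cibulka, Matoušek, and Paták [3] showed that for $k=3$ extendability cannot be tested on subsets of bounded size. These results concern whether a $k$-convex interpolant exists. Repeating one of the examples gives a linear lower bound for $\nu$, but the sharp count (1.3) appears to be new.

The closest positive results known to us concern $k=3$ and $k=\infty$. For equal spacing, the proof of [3, Theorem 1.2] shows that $\Delta^3y\ge0$ and $\Delta^4y\ge0$ give a 3-convex interpolant whose third derivative consists of point masses. By Hausdorff's theorem [5], a completely monotone sequence is interpolated at the positive integers by a completely monotone function. Formula (1.4) is a finite-order counterpart of that theorem.

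The number $2^{k-1}$ comes from a short computation. Put $m=k-1$, and let $f$ be a polynomial of degree at most $m$ plus $\int(x-t)_+^m\,d\mu(t)$, where $\mu$ is a nonnegative measure on $(-k,\infty)$. Suppose that $f$ vanishes at $-k,\dots,0$. The divided difference at these points is zero, so $\mu$ vanishes on $(-k,0)$ and the polynomial is zero. Hence

$$f(2)-2^mf(1)=\int_{[0,2)}\big[(2-t)^m-(2-2t)_+^m\big]\,d\mu(t)\ge0,\tag{1.5}$$

with equality only if $\mu$ vanishes on $(0,2)$. A sequence with nonnegative differences up to order $K$, however, can begin $\dots,0,0,1,K$. The main work in Section 3 is to show that, for large $k$, no other obstruction requires a larger $K$.

## 2. Interpolation with Few Sign Changes

A *pattern with $l$ changes* on an interval is a function $\omega$ with values $\pm1$ that switches at $l$ interior points. A function $g$ *follows* $\omega$ if $\omega g\ge0$ a.e. Thus $\nu(\mathbf d)$ is the least number of changes in a pattern followed by a solution $f^{(k)}$ of (1.1).

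Assume that all $d_j\ne0$. Let $S(\mathbf d)$ be the number of sign changes of $\mathbf d$, and call $j$ a *repetition* if $d_jd_{j+1}>0$. The number of repetitions is $A=N-1-S(\mathbf d)$. Set

$$r=\lceil k/2\rceil,\qquad E(A)=A-\Big\lfloor\frac A{2r}\Big\rfloor-\Big\lceil\frac A{2r}\Big\rceil .$$

If $A=2ru+\rho$ with $0\le\rho<2r$, then $E(A)=(2r-2)u+(\rho-1)_+$.

We first treat a block of consecutive conditions. The separation argument is the usual one for this problem; compare [7, 8].

**Proposition 2.1.** *Let $1\le a<b\le N$ and $L=b-a+1\ge2r$, and suppose that $\operatorname{sgn}d_b=(-1)^L\operatorname{sgn}d_a$. On $J=(t_{a+k-1},t_{b+1})$ there is a bounded $g$ such that*

$$\int_J gM_j=d_j,\qquad a\le j\le b,$$

*and $g$ follows a pattern with $L-2$ changes that begins with $\operatorname{sgn}d_a$ and ends with $\operatorname{sgn}d_b$.*

**Proof.** We may assume $d_a>0$. The functions $M_a,\dots,M_b$ are linearly independent on $J$. For $\sigma=\sum_{j=a}^b\alpha_jM_j$ put $\lambda(\sigma)=\sum\alpha_jd_j$.

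The moment vectors of the bounded functions following a pattern $\omega$ form a convex cone. If $(d_a,\dots,d_b)$ is not in this cone, separation gives a $\sigma$ with

$$\max|\alpha_j|=1,\qquad \omega\sigma\ge0\text{ on }J,\qquad\lambda(\sigma)\le0.\tag{2.1}$$

Such a $\sigma$ vanishes at the change points of $\omega$. We shall specify a sequence of patterns with $L-2$ changes, each beginning with $+1$. If they all fail, a subsequence of the splines in (2.1) converges to some $\sigma\ne0$ with $\lambda(\sigma)\le0$. We show that this is impossible.

Suppose first that $L\ge k+1$. Let $k-1$ distinct change points tend to $t_{a+k}$. Fix the other $L-k-1$ at the midpoints of $(t_j,t_{j+1})$, $a+k\le j<b$. By Rolle's theorem, the derivatives of the limit $\sigma$ of orders $0,\dots,k-2$ vanish at $t_{a+k}$. On the first knot interval of $J$, therefore, $\sigma$ is a multiple of $(t_{a+k}-x)^{k-1}$, that is, of $M_a$. Thus $\alpha_{a+1}=\dots=\alpha_{a+k-1}=0$.

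The zeros at the midpoints now give, successively, $\alpha_j=0$ for $a+k\le j<b$. Hence $\sigma=\alpha_aM_a+\alpha_bM_b$. Its signs on the first and last knot intervals of $J$ give $\alpha_ad_a\ge0$ and $\alpha_bd_b\ge0$. Thus $\lambda(\sigma)>0$, a contradiction.

In the remaining case $L=k$ is even and $J=(\xi,\eta)$ is a single knot interval. Then $\lambda$ is a functional on the polynomials of degree less than $k$. Put

$$v(z)=\lambda\big((\cdot-z)^{k-1}\big).$$

On $J$, the splines $M_a$ and $M_b$ are positive multiples of $(\eta-x)^{k-1}$ and $(x-\xi)^{k-1}$. Since $d_a,d_b>0$, we have $v(\xi)>0>v(\eta)$. Let $z_0$ be the first zero of $v$ in $J$. As $z\uparrow z_0$ we have $v(z)>0$ and $v'(z)/v(z)\to-\infty$. We can therefore fix $z\in J$ with

$$-v'(z)\min(z-\xi,\eta-z)>(k-1)v(z)>0.\tag{2.2}$$

Let all $k-2$ change points tend to $z$. The limit has the form $\sigma(x)=(x-z)^{k-2}\ell(x)$, where $\ell\ne0$ is affine and nonnegative on $J$. Then $\ell(z)>0$ and $|\ell'|\le\ell(z)/\min(z-\xi,\eta-z)$. By (2.2),

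$$\lambda(\sigma)=-\frac{\ell(z)v'(z)}{k-1}+\ell'v(z)>0,$$

again a contradiction. ■

For the lower bound we use the variation diminishing property, a consequence of the total positivity of B-splines [2, 6]. Suppose that $f\in L_1^k$ and that $f^{(k)}$ follows a pattern with $l$ changes. Then, on any nondecreasing sequence of points with multiplicities less than $k$, the consecutive $k$-th divided differences of $f$ have at most $l$ sign changes, zeros being discarded. In particular $\nu(\mathbf d)\ge S(\mathbf d)$.

We also use the identity underlying knot insertion [1]. If $t_j<\tau<t_{j+k}$ and $\theta=(\tau-t_j)/(t_{j+k}-t_j)$, then

$$f[t_j,\dots,t_{j+k}]=\theta f[t_j,\dots,t_{j+k-1},\tau]+(1-\theta)f[t_{j+1},\dots,t_{j+k},\tau].\tag{2.3}$$

**Proposition 2.2.** *Let $N=s+1+A$, where $s,A\ge0$, and write $A=2ru+\rho$ with $0\le\rho<2r$. Let $d_1,\dots,d_{s+1}$ alternate in sign, with $d_{s+1}=1$, and let the remaining $A$ entries be $\varepsilon,1,\varepsilon,1,\dots$. For all sufficiently small $\varepsilon>0$,*

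$$\nu(\mathbf d)\ge s+(2r-2)u+(\rho-2)_+ .$$

*For equally spaced points one may take $\varepsilon=1/(4k)$.*

**Proof.** For $k=2$ this is the inequality $\nu\ge S$, so let $k\ge3$. Divide the last $A$ indices into $u$ full blocks of length $2r$ and, if $\rho>0$, a final block of length $\rho$. For a block with first index $a$, insert the point

$$\tau=\tfrac12(t_{a+k-1}+t_{a+k})\quad(k\text{ odd}),\qquad \tau=t_{a+k-1}\quad(k\text{ even}).$$

In both cases $t_j<\tau<t_{j+k}$ holds exactly when $a\le j\le a+2r-2$. So the insertion affects the first $h$ entries of its own block and no others. Here $h=2r-1$ for a full block and $h=\rho$ for the final one.

Let $f$ be any interpolant, and form its consecutive divided differences on the enlarged sequence of points. The unaffected $d_j$ remain in place. By (2.3), the affected entries $\delta_1,\dots,\delta_h$ of a block are replaced by numbers $c_1,\dots,c_{h+1}$ satisfying

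$$\delta_i=\theta_ic_i+(1-\theta_i)c_{i+1},\qquad 0<\theta_i<1.\tag{2.4}$$

Recall that $\delta_i=\varepsilon$ for odd $i$ and $\delta_i=1$ for even $i$. Define $\gamma_1=1$ and $\gamma_{i+1}\theta_{i+1}=\gamma_i(1-\theta_i)$. These positive weights depend only on the points. Choose $\varepsilon$ so that, in every block,

$$\varepsilon(\gamma_{i-1}+\gamma_{i+1})<\gamma_i\qquad\text{for all even }i<h.$$

For equal spacing, $1/(2k)\le\theta_i\le1-1/(2k)$, so $\varepsilon=1/(4k)$ will do.

For odd $l<l'\le h$, the equations (2.4) telescope to

$$\gamma_l\theta_lc_l+\gamma_{l'}(1-\theta_{l'})c_{l'+1}=\sum_{i=l}^{l'}(-1)^{i+1}\gamma_i\delta_i<0.$$

Consequently all but at most one of the $\lceil h/2\rceil$ disjoint pairs $(c_l,c_{l+1})$, with $l\le h$ odd, contain a negative entry.

Every neighbor of a negative $c_i$ in the enlarged sequence is positive. Within the block this follows from (2.4), and the adjacent unaffected entries equal $1$. Each negative $c_i$ thus accounts for two sign changes, or for one if it ends the whole sequence.

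A full block therefore gives at least $2(r-1)$ sign changes. The final block gives at least $\rho-2$, since its last entry belongs to one of the pairs only when $\rho$ is odd. The initial entries give $s$ more. Variation diminution completes the proof. ■

We can now prove the first main result.

**Theorem 2.3.** *Let $n>k\ge2$, and fix any points $t_1<\dots<t_n$.*

(i) *If all $d_j\ne0$ and $\mathbf d$ has $A$ repetitions, then $\nu(\mathbf d)\le S(\mathbf d)+E(A)$.*

(ii) *For each $0\le A\le N-1$ there are such data with $\nu(\mathbf d)\ge S(\mathbf d)+E(A)-1$. If $A\equiv0$ or $1\pmod{2r}$, they attain equality in* (i).

**Proof.** Part (ii) follows from Proposition 2.2 and part (i).

For (i), consider first an initial block of indices $1,\dots,b$. Its moment conditions form a nonsingular triangular system for a step function on the intervals $(t_j,t_{j+1})$, $1\le j\le b$. The last step has the sign of $d_b$, and there are at most $b-1$ sign changes. Taking $b=N$ settles the case $A=0$. Symmetrically, a terminal block $a,\dots,N$ is matched by a step function on $(t_{a+k-1},t_n)$ that begins with the sign of $d_a$ and has at most $N-a$ sign changes.

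Now let $j_1<\dots<j_A$ be the repetitions, $A\ge1$. Cut the index set immediately after $j_1,j_{1+2r},j_{1+4r},\dots$. This makes $w=\lceil A/(2r)\rceil$ cuts. A block $a,\dots,b$ between two cuts has exactly $2r-1$ repetitions $j$ with $a\le j<b$. Its length $L$ is therefore at least $2r$, and $\operatorname{sgn}d_b=(-1)^L\operatorname{sgn}d_a$. Apply Proposition 2.1 to these blocks, and use step functions for the two end blocks.

The resulting functions live on disjoint intervals, arranged in the order of the blocks. On each interval the B-splines of all other blocks vanish. The sum of the functions thus has moments $d_1,\dots,d_N$. Since every cut is at a repetition, consecutive patterns join without a change of sign. The total number of changes is at most

$$N-2-2(w-1)=N-2w.$$

If $2r$ divides $A$, the terminal block also has $2r-1$ repetitions, and applying Proposition 2.1 to it saves one more change. In both cases the bound equals $S(\mathbf d)+E(A)$. ■

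Taking $A=N-1$ gives (1.3). The extremal data can be quite tame. On the integers, the data of Proposition 2.2 with $s=0$ are, up to a factor, samples of $x^k+c\cos\pi x$, where $|c|$ depends only on $k$.

## 3. Data with Nonnegative Higher Differences

From now on the points are integers and $m=k-1$. Put

$$P_j(x)=\frac{x(x+1)\cdots(x+j-1)}{j!},\qquad P_0=1.$$

The backward difference satisfies $\nabla P_j=P_{j-1}$. For $K\ge2$, the sequence $P_{K-1}(i_+)$, $i\in\mathbb Z$, is obtained by summing $K$ times the unit sequence supported at $1$. Its differences of orders $0,\dots,K$ are therefore nonnegative.

**Proposition 3.1.** *Let $k\ge2$, $K=2^{k-1}$, and $z_i=P_{K-1}(i_+)$.*

(i) *No $f\in L_1^k[-k,4]$ with $f^{(k)}\ge0$ interpolates $z$. For $k\ge4$ this remains true if $f^{(k)}$ is allowed to be a nonnegative measure.*

(ii) *For $k\ge4$ there is a sequence on $\mathbb Z$, with strictly positive differences of orders $0,\dots,K$, such that for every $n$ the $k$-th derivative of each interpolant at $-k,\dots,-k+n-1$ has at least $\lfloor (n-1)/(k+4)\rfloor$ sign changes.*

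**Proof.** We have

$$z_1=1,\qquad z_2=K,\qquad z_3=\frac{K(K+1)}2,\qquad z_4=\frac{K(K+1)(K+2)}6.$$

Suppose that $f$ interpolates $z$ and $f^{(k)}=m!\,\mu\ge0$. Equality holds in (1.5), so the restriction of $\mu$ to $[0,2)$ is the unit mass at $0$. In particular $f\notin L_1^k$.

The function $f(x)-x_+^m$ is generated by the part of $\mu$ on $[2,4]$. A translate of (1.5) gives

$$0\le(z_4-4^m)-K(z_3-3^m)=K\Big(3^m-K-\frac{K^2-1}3\Big).$$

The last bracket equals $-2$ for $m=3$. It is also negative for $m\ge4$, because then $3^m\le(4^m-1)/3$. This proves (i).

For (ii), consider the vector of the five B-splines on the knots $-k,\dots,4$. Normalized to have sum one, it is continuous on $(-k,4)$ and constant near both ends. Its range is compact, so the convex cone that it generates is closed. By (i), the vector of divided differences of $z$ is outside this cone. The same is then true for all data sufficiently close to $z_{-k},\dots,z_4$. Set

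$$y_i=2^i+\sum_{l\ge0}B_l\,z_{i-(k+4)l},\qquad B_l>0.$$

On the interval $(k+4)l+[-k,4]$, all terms after the $l$-th vanish. Choose the $B_l$ successively so large that on this interval $y/B_l$ is, after translation, in the neighborhood just described. The $k$-th derivative of an interpolant cannot be nonnegative there. Nor can it be nonpositive, because $\Delta^ky>0$. It therefore changes sign inside each of these intervals. ■

The positive result needs an elementary estimate.

**Lemma 3.2.** *For every polynomial $Q$ of degree at most $m$ there is a function $v$ on $[0,1]$ with*

$$\int_0^1(x-t)^mv(t)\,dt=Q(x)\quad(x\in\mathbb R),\qquad \|v\|_\infty\le(m+1)^4\,36^m\max_{[0,1]}|Q|.$$

**Proof.** The Legendre polynomial of degree $l$ on $[0,1]$ has maximum modulus $1$ and squared $L_2$ norm $1/(2l+1)$. The moduli of its coefficients sum to at most $6^l$. Expanding $Q=\sum q_ix^i$ in these polynomials gives $|q_i|\le(m+1)^26^m\max_{[0,1]}|Q|$.

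Let $v$ be the polynomial of degree at most $m$ with $\int_0^1t^iv(t)\,dt=(-1)^iq_{m-i}/\binom mi$ for $0\le i\le m$. It satisfies the required identity, and its Legendre expansion gives $\|v\|_\infty\le(m+1)^26^m\max|q_i|$. ■

The next proposition is the heart of the matter. Its data exceed the bound in (1.5) by only $1$, so the interpolant has to stay very close to $x^m$ on $[0,2]$.

**Proposition 3.3.** *Let $R=2^m$ and $P=P_R$. For all sufficiently large $m$ there is a locally bounded $g\ge0$ on $[0,\infty)$ such that*

$$F(x)=\int_0^\infty(x-t)_+^m\,g(t)\,dt$$

*satisfies $F(i)=P(i_+)$ for every integer $i$.*

**Proof.** We start from the Taylor remainder of $P$ at $2$, correct its values at $1,\dots,40$, and then join the result to $P$. All limits are taken as $m\to\infty$, and all estimates are for large $m$.

*Step 1: estimates for $P$.* Let $T$ be the Taylor polynomial of degree $m$ of $P$ at $2$. Put $g_0=P^{(m+1)}/m!$ on $[2,\infty)$ and $g_0=0$ on $[0,2)$. Then $g_0\ge0$ and

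$$P(x)=T(x)+\int_0^\infty(x-t)_+^mg_0(t)\,dt,\qquad x\ge2.\tag{3.1}$$

Uniformly for $2\le x\le41$,

$$P(x)=\prod_{l=1}^R\Big(1+\frac{x-1}l\Big)=2^{m(x-1)}e^{O(1)}.$$

The quotient $P^{(i)}(x)/P(x)$ is the sum of $(x+l_1)^{-1}\cdots(x+l_i)^{-1}$ over all ordered $i$-tuples of distinct integers in $[0,R-1]$. Summing over one index at a time gives, on the same interval,

$$\frac{P^{(m+1)}(x)}{P(x)}\ge\Big(\sum_{l=m}^{R-1}\frac1{x+l}\Big)^{m+1}=\big(m\log2-O(\log m)\big)^{m+1}.$$

Since $e\log2=1.8841\ldots$, Stirling's formula yields

$$g_0(x)\ge(1.88\cdot2^{x-1})^m,\qquad2\le x\le41.\tag{3.2}$$

In the other direction, $P(2)=R+1$ and $0\le P^{(i)}(2)\le(R+1)\Lambda^i$, where $\Lambda=\log(R+1)$. Comparison with $\sum m^i/i!=e^m$ shows that

$$\sum_{i\le m}\frac{u^i}{i!}\le\Big(\frac{eu}m\Big)^m\quad(u\ge m),\qquad \sum_{i>m}\frac{u^i}{i!}\le\Big(\frac{eu}m\Big)^m\quad(0\le u\le m).$$

Apply the first inequality with $u=(x-2)\Lambda$, $x\ge4$, and the second with $u=\Lambda$. As $2e\log2<3.77$, we obtain

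$$0\le T(x)\le\big(3.77(x-2)\big)^m\quad(x\ge4),\qquad0\le P(3)-T(3)\le3.77^m.\tag{3.3}$$

Since $P(3)=(R+1)(R+2)/2$, it follows that $T(3)/4^m\to1/2$.

*Step 2: the first forty values.* Consider the disjoint intervals

$$J_1=[0,\delta],\qquad J_2=[1,\,1.5],\qquad J_3=[1.75,\,1.8],$$
$$J_i=[i-1.5,\ i-1.45]\qquad(4\le i\le40).$$

Put

$$g_i=\frac{\chi_{J_i}}{\int_{J_i}(i-t)^m\,dt},\qquad\phi_i(x)=\int(x-t)_+^mg_i(t)\,dt.$$

Then $\phi_i(i)=1$, and $\phi_i(1)=0$ for $i\ge2$. Choose $\delta=\delta(m)>0$ so small that

$$j^m\le\phi_1(j)\le j^m+\tfrac12,\qquad1\le j\le41.$$

Set $w_1=1$. By (3.1), the density $g_0+\sum_{i=1}^{40}w_ig_i$ produces the values $P(1),\dots,P(40)$ provided that

$$\sum_{i=2}^{40}w_i\phi_i(j)=T(j)-\phi_1(j),\qquad2\le j\le40.\tag{3.4}$$

We scale this system by the $m$-th powers of

$$\beta_2=1,\qquad\beta_3=4,\qquad\beta_j=7.6\cdot1.8^{\,j-4}\quad(j\ge4).$$

The inequality $\phi_i(j)^{1/m}\le\max_{t\in J_i}(j-t)_+/(i-t)$ gives the following bounds.

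| $i$ | $j$ | bound for $\phi_i(j)^{1/m}$ |
|---|---|---|
| $2$ | $j\ge3$ | $2j-3$ |
| $3$ | $j=2$ | $1/5$ |
| $3$ | $j\ge4$ | $1+(j-3)/1.2$ |
| $i\ge4$ | $j\le i-2$ | $0$ |
| $i\ge4$ | $j=i-1$ | $1/3$ |
| $i\ge4$ | $j>i$ | $1.7^{\,j-i}$ |

Each bound is strictly less than $\beta_j/\beta_i$. For the bounds that are linear in $j$ it suffices to check $j\le4$, since from there on they grow by a factor less than $1.8$ at each step. Hence

$$\phi_i(j)\,\beta_i^m/\beta_j^m\to0,\qquad 2\le i\le40,\quad2\le j\le41,\quad i\ne j.\tag{3.5}$$

Divide the $j$-th equation of (3.4) by $\beta_j^m$, and take the $w_i/\beta_i^m$ as unknowns. The matrix has fixed size and tends to the identity. The right side lies in $[\frac12,1]$ for $j=2$ and tends to $\frac12$ for $j=3$. For $j\ge4$ it tends to $0$, by (3.3) and the inequalities $j<3.77(j-2)<\beta_j$. Thus (3.4) has a solution with

$$w_2>0,\qquad w_3>0,\qquad|w_i|\le2\beta_i^m\quad(2\le i\le40).$$

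For $i\ge4$, we have on $J_i$

$$|w_ig_i|\le40\,(\beta_i/1.45)^m\le40\,(5.25\cdot1.8^{\,i-4})^m,$$

whereas (3.2) gives $g_0\ge(5.3\cdot2^{i-4})^m$ there. The density $g_0+\sum w_ig_i$ is therefore nonnegative.

*Step 3: the remaining values.* For $x\ge40$, the function $T-\sum_{i=1}^{40}w_i\phi_i$ is a polynomial $Q$ of degree at most $m$. The functions $T$ and $\phi_i$ are nonnegative and nondecreasing there. Using (3.3) and (3.5) at $41$, we find $|Q|\le\beta_{41}^m$ on $[40,41]$.

By Lemma 3.2 there is a $v$ supported on $[40,41]$ with

$$\int(x-t)^mv(t)\,dt=Q(x),\qquad|v|\le(m+1)^4(36\beta_{41})^m.$$

Since

$$\frac{36\,\beta_{41}}{1.88\cdot2^{39}}=\frac{36\cdot7.6}{7.52}\,(0.9)^{37}<0.75,$$

(3.2) shows that $|v|\le g_0$ on $[40,41]$. This interval meets none of the $J_i$. Hence

$$g=g_0+\sum_{i=1}^{40}w_ig_i+v\ge0.$$

Adding $v$ leaves the values at $x\le40$ unchanged, and by (3.1) it makes $F=P$ on $[41,\infty)$. ■

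This gives the second main result.

**Theorem 3.4.** *For every $k\ge2$, the number $K(k)$ is finite and at least $2^{k-1}+1$. There is a $k_0\ge4$ such that*

$$K(k)=2^{k-1}+1\qquad\text{for }k=2,3\text{ and all }k\ge k_0.$$

**Proof.** The lower bound is Proposition 3.1(i).

Let $K\ge k$, and suppose that $\Delta^jy\ge0$ for $k\le j\le K$. For integers $a\le x\le b$, repeated summation gives

$$y_x=\sum_{j=0}^{K-1}(\nabla^jy_a)\,P_j(x-a)+\sum_{i=a}^{b-1}(\nabla^Ky_{i+1})\,P_{K-1}\big((x-i)_+\big).\tag{3.6}$$

As a function of real $x\ge a$, the first sum has a nonnegative $k$-th derivative. The coefficients in the second sum are nonnegative. It therefore suffices to find an $F$ on $(-\infty,b-a]$, with $F^{(k)}$ bounded and nonnegative, that interpolates $P_{K-1}(i_+)$. Substituting $F(x-i)$ in the second sum then gives the required interpolant of $y$.

Proposition 3.3 supplies $F$ for $K=2^{k-1}+1$ and all $k\ge k_0$, say. The function obtained for $k_0$ also has nonnegative derivatives of all lower orders. Hence $K(k)\le2^{k_0-1}+1$ for $k<k_0$.

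For $k=2,3$ use the identities

$$P_2(i)=\sum_{l\ge0}(i-l)_+,\qquad P_4(i)=\sum_{l\ge0}\big(\lfloor l/2\rfloor+1\big)(i-l)_+^2,\qquad i=1,2,\dots,$$

which follow by comparing generating functions. For $1\le i\le b-a$, each is a triangular system with unit diagonal and a strictly positive solution. The solution stays positive when the point mass at each $l$ is replaced by the uniform distribution on $[l,l+\delta]$, with $\delta$ small. This supplies $F$ for $K=3$ and $K=5$, respectively. ■

We return to the equations (1.2). Let $k\ge k_0$ and $\Delta^ky>0$ on $\mathbb Z$. If the differences of orders $k+1,\dots,2^{k-1}+1$ are nonnegative, then Theorem 3.4 and [8, Theorem 3.1] show that (1.2) is solvable on every finite interval of the integers, for every $1<p<\infty$. If the last of these sign conditions is dropped, Proposition 3.1(ii) shows that (1.2) can be unsolvable, and that linearly many sign changes can be forced.

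## 4. Extensions and Remarks

A sequence $(y_i)_{i\ge0}$ is *$K$-monotone* if $(-\Delta)^jy\ge0$ for $0\le j\le K$. The *$k$-monotone* functions of Williamson [11] are those of the form

$$f(x)=c+\int_0^\infty(t-x)_+^{k-1}\,d\mu(t),\qquad c\ge0,\quad\mu\ge0.$$

**Corollary 4.1.** *Let $k\ge k_0$. Every $K$-monotone sequence is the restriction of a $k$-monotone function if and only if $K\ge2^{k-1}+1$.*

**Proof.** For sufficiency we may take $K=2^{k-1}+1$. A $K$-monotone sequence has a limit $c\ge0$, so its differences of positive order tend to zero. Summing $K$ times from infinity gives

$$y_i=c+\sum_{l\ge0}\big((-\Delta)^Ky_l\big)\,P_{K-1}\big((l+1-i)_+\big).$$

Replace the last factor by $F(l+1-x)$, with $F$ from Proposition 3.3. Since $F$ is nonnegative and nondecreasing, the series is dominated for $x\ge0$ by its value at $0$. Its sum has the required form.

For necessity, let $z$ be the sequence of Proposition 3.1. The sequence $y_i=z_{5-i}$ is $2^{k-1}$-monotone. Reflecting a $k$-monotone interpolant of $y$ would contradict Proposition 3.1(i). ■

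Two examples explain the hypotheses of Theorem 3.4.

First, the sign conditions must extend to the left of the interval of interpolation. Formula (3.6) uses $K-1$ additional values there, and they cannot all be omitted. For $k\ge4$, the sequence $\binom i{k+1}$, $i\ge0$, has nonnegative differences of every order. It begins with $k+1$ zeros followed by $1$ and $k+2$. Since $k+2<2^{k-1}$, it violates (1.5).

Second, some restriction on the spacing is necessary when $k\ge3$. Given $K\ge k$, take $t_i=i$ for $i\ge0$ and $t_i=Hi$ for $i<0$, where $H>0$. Put

$$y_i=0\quad(i\le0),\qquad y_i=\prod_{l=0}^{K-2}(i+Hl)\quad(i\ge1).$$

Exactly one consecutive divided difference of order $K$ is nonzero, and it is positive. By summation from the left, all those of lower order are nonnegative. But $y_2/y_1\to2<2^{k-1}$ as $H\to\infty$, and the proof of (1.5) does not depend on the spacing of the zeros. Thus, for arbitrary points and $k\ge3$, no fixed number of orders of nonnegative divided differences guarantees a $k$-convex interpolant.

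The constant $k_0$ is effective, but we have not computed it, and the estimates above would make it large. We expect that $K(k)=2^{k-1}+1$ also for $4\le k<k_0$.
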